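\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\arank}{\operatorname{arank}}
\newcommand{\rowsp}{\operatorname{rowspace}}
\newcommand{\colsp}{\operatorname{colspace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\MHA}{\operatorname{MHA}}
\newcommand{\softmax}{\operatorname{softmax}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Residual Connections and Rank:\\
A Short Proof of the Generic Obstruction Theorem}
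\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Cirrincione (2026) states that multi-head attention with a
residual connection strictly increases the rank of almost every
rank-deficient input. As printed, with Lebesgue measure on all
matrices, the theorem has a one-sentence proof. Its substantive form,
with genericity taken among the matrices of each given rank, is proved
here from one observation: near the origin, attention is averaging.
The argument covers all query and key weights. It requires only that
the summed value--output matrix not be a multiple of the identity, a
condition that cannot be dropped, and it extends to any finite depth.
The two companion theorems of the same paper, on layer normalisation
and on the recovery of individual heads, are shown to be false as
printed. Exact replacements are proved.
\end{abstract}

\end{frontmatter}

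\section{Introduction}
\label{sec:intro}

Dong, Cordonnier and Loukas~\cite{dong} proved that a stack of pure
attention layers can merge all tokens at a doubly exponential rate.
Cirrincione~\cite[Theorem~5.3]{source} sets against this a theorem of
generic residual obstruction: for fixed weights and
Lebesgue-almost every rank-deficient $X$,
\begin{equation}
  \rank\bigl(X+\MHA(X)\bigr)>\rank X.
  \label{eq:claim}
\end{equation}
This is the central claim of~\cite{source} about rank collapse, and it
is taken here as the main theorem.

\paragraph{Two readings}
Rank-deficient matrices form a Lebesgue null set, so the printed
statement holds for a trivial reason. It has content when ``almost
every'' refers to the matrices of one fixed rank $r\geq1$. Some
condition on the weights is then needed, since zero value weights
give $\MHA=0$. The proof in~\cite{source} accordingly passes to generic
weights. Both readings are proved below.

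\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{A short proof of residual obstruction}
  (\S\ref{sec:residual}). One limit and one matrix settle every rank.
  Genericity of the weights is replaced by an explicit condition.
\item \textbf{Corrections to the companion theorems}
  (\S\S\ref{sec:ln}--\ref{sec:channel}). The Rank-Neutrality and
  Head-Channel Non-Identifiability Theorems of~\cite{source} cannot be
  proved at their printed strength, because both have counterexamples.
  Correct versions take a few lines each, and are not used in
  \S\ref{sec:residual}.
\end{enumerate}

\section{Background}
\label{sec:background}

\paragraph{Notation}
Tokens are the rows of $X\in\R^{n\times d}$. Head $h=1,\dots,H$ has
weights $W_Q^{(h)},W_K^{(h)},W_V^{(h)}\in\R^{d\times d_k}$ and
$W_O^{(h)}\in\R^{d_k\times d}$. As in~\cite{source}, attention has no
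mask and no bias:
\begin{align*}
  A^{(h)}(X)&=\softmax\bigl(XW_Q^{(h)}W_K^{(h)\top}X^\top/\sqrt{d_k}\bigr),\\
  \MHA(X)&=\sum_h A^{(h)}(X)\,XW_V^{(h)}W_O^{(h)},
\end{align*}
where the softmax acts on each row. Put
\[
  F(X)=X+\MHA(X),\qquad
  W=\sum_h W_V^{(h)}W_O^{(h)},\qquad
  J=\tfrac1n\one_n\one_n^\top .
\]
Every row of $JX$ is the mean token. The map $F$ is real-analytic,
since the softmax denominators are positive sums of exponentials.
A square matrix is \emph{scalar} if it is a multiple of the identity.

\paragraph{Genericity at fixed rank}
The matrices of rank at most $r$ are the products $UV$ with
$U\in\R^{n\times r}$ and $V\in\R^{r\times d}$. A property holds for
\emph{almost every $X$ of rank $r$} if it holds at $X=UV$ for
Lebesgue-almost every $(U,V)$. This is the same notion as that given
by surface measure on the manifold of rank-$r$ matrices: almost all
pairs have full rank, and multiplication maps those pairs onto the
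manifold by a submersion. For $r=\min(n,d)$ it is the usual notion on
$\R^{n\times d}$.

The following standard fact (see~\cite{mityagin}) is the only tool needed.

\begin{lemma}[Zero sets]
\label{lem:zero}
A real-analytic function $f:\R^N\to\R$ that is non-zero at one point is
non-zero almost everywhere.
\end{lemma}

\begin{proof}
On each line through that point, $f$ is a non-zero analytic function
of one variable, so its zeros are isolated. Integrate the indicator
of $\{f=0\}$ in polar coordinates about the point.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Residual obstruction (Cirrincione, 2026)}
The only earlier argument for~\eqref{eq:claim} known to us is that
of~\cite{source}. Two of its ideas are kept: rank is tested by analytic
minors, and the test input is padded with zero rows.

\paragraph{Uniform attention (Noci et al., 2022)}
The linear model obtained by replacing attention with $J$ is analysed
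in~\cite{noci}, under an assumption of uniform attention at
initialisation. Here it arises as the derivative of the true layer at
the origin, so no such assumption is made.

\paragraph{Analytic witnesses (Madden et al., 2024; Nikolaou et al., 2025)}
Deducing an almost-everywhere property of a Transformer from
analyticity and a single example is an established method. It is
applied to injectivity in~\cite{madden,nikolaou}.

\paragraph{Layer normalisation (Wu et al., 2024; Bonino et al., 2025)}
Wu et al.~\cite{wu} show that attention with layer normalisation admits
equilibria of many ranks. The observation that its row scaling
preserves matrix rank appears in~\cite{bonino}. The use of hypothesis
H2 in \S\ref{sec:ln} follows~\cite{source}.

\section{The Residual Obstruction Theorem}
\label{sec:residual}

\subsection{One layer}

\begin{theorem}[Generic residual obstruction]
\label{thm:main}
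Fix any weights.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item The inputs with $\rank X<\min(n,d)$ and $\rank F(X)\leq\rank X$
  form a Lebesgue null subset of $\R^{n\times d}$.
\item If $W$ is not scalar and $1\leq r<\min(n,d)$, then
  $\rank F(X)>r$ for almost every $X$ of rank $r$.
\end{enumerate}
\end{theorem}

Part~(a) is the printed statement, and part~(b) is the substantive one.

\begin{proof}
For~(a), apply Lemma~\ref{lem:zero} to a maximal minor of $X$, which
vanishes on all rank-deficient inputs. Part~(b) has three steps.

\textbf{Step 1 (shrink the input).}
As $t\to0$, all attention scores of $tX$ tend to zero, so
$A^{(h)}(tX)\to J$. Hence
\begin{equation}
  F(tX)/t\;\longrightarrow\;X+JXW.
  \label{eq:limit}
\end{equation}
If the mean token is $v$, this limit simply adds $vW$ to every row.

\textbf{Step 2 (choose the tokens).}
Since $W$ is not scalar, there is a row vector $v$ with $v$ and $vW$
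independent. Since $r<d$, they extend to $r+1$ independent vectors
$v,\,vW,\,x_2,\dots,x_r$. Put $x_1=nv-x_2-\dots-x_r$, and let $X_*$ have
rows $x_1,\dots,x_r,0,\dots,0$. It has rank $r$ and mean token $v$, and
it has a zero row because $r<n$. The limit~\eqref{eq:limit} at $X_*$
therefore contains the rows
\[
  x_1+vW,\quad\dots,\quad x_r+vW,\quad vW,
\]
which are independent. By continuity, some minor $\Delta$ of order
$r+1$ satisfies $\Delta(F(tX_*))\neq0$ for a small $t\neq0$.

\textbf{Step 3 (pass to almost every input).}
The analytic function $(U,V)\mapsto\Delta(F(UV))$ is non-zero at a
factorisation of $tX_*$. By Lemma~\ref{lem:zero}, it is non-zero almost
everywhere.
\end{proof}

\begin{remark}[On the hypotheses of part (b)]
\label{rem:sharp}
Almost all weights are covered, since an off-diagonal entry of $W$ is a
non-zero polynomial in them. Conversely, suppose that $W=cI$ and that
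all heads have the same query and key weights. Then
$F(X)=(I+cA^{(1)}(X))X$, and the rank never increases. Thus, for given
value and output weights, the conclusion of~(b) holds for all query and
key weights \emph{if and only if} $W$ is not scalar. The case $r=0$
must be excluded because $F(0)=0$.
\end{remark}

\subsection{Any finite depth}

Theorem~5.3 of~\cite{source} closes with two further assertions: the
collapse mechanism of~\cite{dong} is obstructed, and the cancellation
$\MHA(X)=-X$ occurs only on a null set. That mechanism is a cubic
estimate $\|\res\MHA(X)\|\leq C\|\res X\|^3$ for the centred tokens
$\res X=(I-J)X$. Both assertions follow from~\eqref{eq:limit}, for all
weights and at every depth.

\begin{corollary}[Residual stacks]
\label{cor:depth}
Let $n\geq2$, and let $G=F_L\circ\dots\circ F_1$ be a stack of residual
attention layers with arbitrary weights. Write $W_l$ for the matrix
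$W$ of layer $l$, and put $T=(I+W_1)\cdots(I+W_L)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item If $T$ is not scalar and $1\leq r<\min(n,d)$, then
  $\rank G(X)>r$ for almost every $X$ of rank $r$.
\item If $1\leq r\leq\min(n,d)$, then $\rank G(X)\geq\min(r,n-1)$ for
  almost every $X$ of rank $r$. In particular, $G(X)\neq0$ almost
  everywhere.
\item If $\res X\neq0$, then $\|\res G(tX)\|/\|\res(tX)\|\to1$ as
  $t\to0$. Hence no estimate $\|\res G(X)\|\leq C\|\res X\|^p$ with
  constants $C$ and $p>1$ holds near the origin.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $F_l$ fixes the origin, and by~\eqref{eq:limit} its derivative
there is $X\mapsto(I-J)X+JX(I+W_l)$. Since $J^2=J$, the chain rule gives
\begin{equation}
  G(tX)/t\;\longrightarrow\;(I-J)X+JXT\;=\;X+JX(T-I).
  \label{eq:deep}
\end{equation}
For~(i), repeat Steps~2 and~3 with $T-I$ in place of $W$. For~(ii),
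choose $X_*$ of rank $s=\min(r,n-1)$ with columns in $\ker J$. The
limit~\eqref{eq:deep} is then $X_*$ itself, and Step~3 applies to a minor
of order $s$. For~(iii), multiply~\eqref{eq:deep} on the left by $I-J$.
\end{proof}

\section{Layer Normalisation and Affine Rank}
\label{sec:ln}

Let $P=I-\frac1d\one_d\one_d^\top$, and let $\sigma\in\R^n$ have entries
$\sigma_i=(\|x_iP\|^2/d+\epsilon)^{1/2}$, where $x_i$ is row $i$ of $X$
and $\epsilon\geq0$. With scale $\gamma$ and bias row $\beta$,
\[
  \LN(X)=\diag(\sigma)^{-1}XP\diag(\gamma)+\one_n\beta .
\]
The affine rank of a matrix $Z$ is the dimension of the affine hull of
its rows, namely $\arank Z=\rank[Z,\one_n]-1$. The Rank-Neutrality
Theorem of~\cite{source} claims that $\arank\LN(X)=\arank X$ under four
hypotheses: no row of $X$ is constant (H1);
$\one_d^\top\notin\rowsp X$ (H2); no $\gamma_j$ is zero (H3); and
$\sigma\notin\colsp(XP)$ (H4).

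\begin{proposition}[Exact affine rank]
\label{prop:ln}
Under H1--H3,
\[
  \arank\LN(X)=\rank[X,\sigma]-1,
\]
and $\rank\LN(X)=\rank X$ when $\beta=0$. Under H1--H4, the affine rank
is preserved if $\one_n\notin\colsp X$, and rises by one otherwise.
\end{proposition}

\begin{proof}
By H2, $P$ is injective on $\rowsp X$, so $\colsp(XP)=\colsp X$. This
gives the claim for $\beta=0$. In $[\LN(X),\one_n]$, remove $\beta$ and
$\gamma$ by column operations, then multiply on the left by
$\diag(\sigma)$. The result is $[XP,\sigma]$, which proves the formula.
Under H4 its value is $\rank X$, to be compared with
$\arank X=\rank[X,\one_n]-1$.
\end{proof}

\begin{remark}[A counterexample to the printed statement]
Let $X$ have rows $(2,-2,0)$, $(0,2,-2)$ and $(1,0,-1)$, and let all
$\gamma_j=1$. Then $XP=X$ and $\colsp X=\{z:z_1+z_2=2z_3\}$. This plane
contains $\one_3$. It does not contain $\sigma$, because
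$\sigma_1=\sigma_2>\sigma_3$. So H1--H4 hold, and the affine rank rises
from $1$ to $2$.
\end{remark}

\section{Head-Channel Identifiability}
\label{sec:channel}

Write $\MHA(X)=\sum_hC_h$, where $C_h=Y^{(h)}W_O^{(h)}$ and
$Y^{(h)}=A^{(h)}(X)XW_V^{(h)}$. The Head-Channel Non-Identifiability
Theorem of~\cite{source} claims that no linear map recovers $C_h$ from
the sum. Whether this is so depends on whether the map may use the
weights. Put $E_h=\rowsp W_O^{(h)}$ and $E_{-h}=\sum_{k\neq h}E_k$.

\begin{proposition}[Exact recovery ambiguity]
\label{prop:heads}
Let $H\geq2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item No single map, linear or otherwise, recovers $C_1$ from
  $(X,\MHA(X))$ for all weights.
\item Fix the output weights and, as in~\cite{source}, treat the
  $Y^{(k)}\in\R^{n\times d_k}$ as unknowns. The values of $C_h$
  compatible with an attainable sum $S$ form an affine space of
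  dimension $n\dim(E_h\cap E_{-h})$. If $E_h\cap E_{-h}=\{0\}$, then
  $C_h=S\Pi_h$ for a matrix $\Pi_h$ depending only on the output weights.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take an input and weights with $C_1\neq0=C_2$. Exchanging the first
two heads changes $C_1$ and leaves $(X,\MHA(X))$ unchanged.

(ii) The $h$-th terms of two decompositions of $S$ differ by a matrix
with rows in $E_h\cap E_{-h}$. Conversely, any such matrix can be moved
from the other heads to head $h$. If the intersection is zero, let
$\Pi_h$ be the identity on $E_h$ and zero on $E_{-h}$.
\end{proof}

\begin{remark}[Failure of the printed statement]
If $Hd_k\leq d$, as with the dimensions of BERT, the sum of the $E_k$ is
direct for almost all output weights. Every head is then recovered
linearly, at every input. The number $n(H-1)d_k$ in the Recovery
Ambiguity Theorem of~\cite{source} equals $n\dim E_{-h}$. It counts the
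directions in which the other heads write, all of which $\Pi_h$ removes.
What survives is part~(i), which matches the remark in~\cite{source}
that heads have no canonical labels.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Relationship with the original proof}
The argument of~\cite{source} stratifies a bad set by rank, tests the
non-linear layer on each stratum, and appeals to a second genericity
statement in weight space. Its rank computation is asserted for $r=1$
and left to analogy for larger $r$. Its conclusion is nullity in
$\R^{n\times d}$, which is Theorem~\ref{thm:main}(a). Shrinking the input
removes the softmax from the computation, and with it the query and key
weights and the individual heads. Adapting the tokens to $W$ removes the
argument in weight space. Writing $X=UV$ replaces the stratification
and gives the stronger conclusion~(b).

\paragraph{Exact and approximate rank}
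Like~\eqref{eq:claim}, the rank statements above concern exact rank at
finite depth. They give no uniform lower bound on singular values.
They are thus consistent with the alignment of tokens at infinite depth
found in~\cite{noci} for networks with residual connections.

\section{Conclusion}
\label{sec:conclusion}

To first order at the origin, a residual attention layer translates
all tokens by $vW$, where $v$ is their mean. Unless $W$ is scalar, this
translation raises the rank of a suitable input of each positive,
non-maximal rank. Analyticity then gives the same conclusion for the
true layer at almost every input of that rank.

\end{document}
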